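# The Number of Events Needed for Boundary Stabilization of a Class of Time-dependent Semilinear Reaction-Diffusion PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many updates of a Robin boundary input are needed to drive a scalar one-dimensional reaction-diffusion PDE asymptotically to zero. The reaction term is known, may depend measurably on space and time, and is either globally Lipschitz or superlinearly dissipative. The answer is governed by a finite integer $\nu$, the *nodal index*, which is read off the zeros of the uncontrolled solutions that do not decay. For globally Lipschitz plants, $\nu$ held values followed by zero input stabilize every initial state, for any prescribed update times, and fewer values do not. Under input saturation, and for both kinds of plants, every state that some admissible input stabilizes is also stabilized by at most $\nu$ bang-bang arcs followed by zero input. For linear plants, and for nonresonant plants dominated by a space-independent linearization, $\nu$ is the number of unstable directions. In these two cases the bang-bang input is unique, switches off in minimal time, and is generated by an event-triggered state feedback with the largest possible region of attraction.

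## I. Introduction

An event-triggered controller holds its input constant until the state calls for a new value, and its purpose is to use few updates. The usual guarantee is a minimal dwell-time. This bounds the frequency of the updates but allows infinitely many of them. It does not say how many the plant actually requires.

For reaction-diffusion PDEs, event-triggered boundary controllers have been obtained from small-gain arguments [2] and from performance barriers [3], and abstract linear systems are treated in [4]. Event-triggered gain scheduling for time-varying coefficients is developed in [5]. Rathnayake and Diagne [1], whose paper is the starting point here, sample a backstepping law for an analytic reactivity $\lambda(t)$, under a lower bound on the Robin coefficient. Sample-and-hold designs with sufficiently fast sampling appear in [6], [7], and local sampled-data stabilization of autonomous semilinear plants in [8]. Regions of attraction under saturation are estimated from the inside in [9]. None of these designs bounds the total number of updates.

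Such a bound is classical for a *linear time-invariant* plant. Its $n$ unstable modes obey a closed system of ODEs with real eigenvalues, and Feldbaum's theorem [10] steers them to zero with at most $n$ bang-bang arcs whenever this is possible at all. A nonlinearity, or a coefficient $\lambda(x,t)$, couples all modes and destroys this reduction. For semilinear heat equations, time-optimal null controls are known to be bang-bang [11], but no switching count comes with that result. Optimal boundary controls can switch infinitely often even for the linear heat equation [12], [13].

We show that a finite count nevertheless holds, globally in the state, for the nonlinear time-varying plants of Assumption 1 below.

- For globally Lipschitz plants, the worst-case number of nonzero held values needed for stabilization is exactly the nodal index $\nu$. The update times can be prescribed arbitrarily (Theorem 1).
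- Under saturation, $\nu$ bang-bang arcs stabilize every state that can be stabilized at all (Theorem 2). This is a Feldbaum theorem for a nonlinear PDE.
- For linear plants, and for nonresonant plants dominated by a space-independent linearization, this count is sharp. The bang-bang input is then unique and is a state feedback (Theorem 3 and Corollary 1).
- For globally Lipschitz plants with a small model error of relative size $\delta$, a fixed number of updates in each cycle of length at least a constant times $\ln(1/\delta)$ gives global exponential stability (Theorem 4).

The designs use the full state and the model at future times. In the setting of [1] this is no additional information, because the gain kernel there uses all derivatives of an analytic function. To our knowledge, the counts above have not been obtained before for nonlinear plants or for coefficients that vary in both space and time.

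The proofs rest on three classical tools: the zero number [14]–[17], Chebyshev systems [20], and the Hobby–Rice parametrization of sign functions by a sphere [21]. The ordering of decay rates of linear equations by the number of zeros is due to [18], [19]. The key step here is that the boundary traces of suitable adjoint solutions form a Chebyshev system for *every* bounded coefficient. This allows a degree argument to deform the nonlinear plant into the heat equation.

Section II introduces the plant and its nodal index. Section III contains the control results, Section IV gives examples, and Section V concludes.

*Notation:* $u[t]$ is the profile $u(\cdot,t)$, and $\|\cdot\|$ is the norm of $L^2(0,1)$. We write $u\to0$ if $\|u[t]\|\to0$ as $t\to\infty$. For $\varphi\in C^0([0,1])$, $z(\varphi)$ is the number of zeros in $[0,1]$, so that $z(0)=\infty$. The number of sign changes is $S(\varphi)\le z(\varphi)$. A profile $\varphi\in C^1([0,1])$ is *regular* if all its zeros are simple and interior. In that case $z=S$ is constant in a $C^1$ neighborhood of $\varphi$. We set
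$$\mathcal M_N(\varphi)=\Big(\int_0^1x^k\varphi(x)\,dx\Big)_{k=0}^{N-1}\in\mathbb R^N .$$
A continuous profile with fewer than $N$ zeros has the sign of some polynomial of degree less than $N$. Hence
$$\mathcal M_N(\varphi)=0\quad\Longrightarrow\quad z(\varphi)\ge N.\tag{1}$$

## II. The Plant and Its Nodal Index

Consider, for $t>t_0\ge0$, the system
$$
\begin{aligned}
u_t(x,t)&=\varepsilon u_{xx}(x,t)+f(x,t,u(x,t)),\\
u_x(0,t)&=0,\\
u_x(1,t)+qu(1,t)&=U(t),
\end{aligned}\tag{2}
$$
where $\varepsilon>0$, $q\in\mathbb R$, and the input $U$ is measurable and locally bounded.

**Assumption 1:** The function $f$ is measurable in $(x,t)$ and $C^1$ in $u$, with $f(x,t,0)=0$. For each $R$, $f_u$ is bounded on $[0,1]\times\mathbb R_+\times[-R,R]$. In addition, one of the following holds:

- **(L)** $|f_u|\le L$ everywhere;
- **(D)** $f(x,t,u)/u\to-\infty$ as $|u|\to\infty$, uniformly in $(x,t)$.

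Assumption 1 is in force throughout. Initial profiles belong to $L^2(0,1)$ under (L) and to $L^\infty(0,1)$ under (D). An input *stabilizes* the state $(t_0,u[t_0])$ if $u\to0$. The plant of [1] is the case $f=\lambda(t)u$.

Let $\mu_1<\mu_2<\cdots$ be the eigenvalues of $-\varepsilon\partial_x^2$ with the boundary conditions of (2) for $U=0$. The $n$th eigenfunction is regular and has $n-1$ zeros.

### A. Well-posedness and the zero number

Under (L), system (2) has a unique global weak solution, which depends continuously on $U$ in the $L^2$ norm on bounded time intervals. Under (D), choose $\beta\ge0$ with $2\beta+q\ge1$. For bounded data and inputs, $\pm Ke^{\beta x^2}$ are super- and subsolutions when $K$ is large. The solutions are therefore uniformly bounded, and the same conclusions hold.

If $u,v$ solve (2) with inputs $U,V$, then $w=u-v$ solves
$$w_t=\varepsilon w_{xx}+c(x,t)w,\qquad w_x(0,t)=0,\qquad w_x(1,t)+qw(1,t)=g(t),\tag{3}$$
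where $g=U-V$ and
$$c=\int_0^1f_u\big(x,t,v+\theta(u-v)\big)\,d\theta.\tag{4}$$
The choice $v=0$ is allowed. The coefficient $c$ is bounded on bounded time intervals, and for all time if the inputs are bounded. We call a solution of (2) or (3) *free* on a time interval if its input vanishes there.

We use two standard consequences of parabolic regularity for (3).

**(F1)** On $[s,T]$ one has $\|w[t]\|\le C(\|w[s]\|+\|g\|_\infty)$, and the same estimate holds with sup norms in $x$. A free solution is continuous in $t$ with values in $C^1([0,1])$ in the interior of its interval. If $w$ is free on $[t-1,t]$, then $\|w[t]\|_{C^1}\le C\|w[t-1]\|$. The constants depend only on $\varepsilon$, $q$, $\|c\|_\infty$ and the length of the interval.

**(F2)** Suppose $c_j,g_j$ are bounded in $L^\infty$ and $w_j[s]$ is bounded in $L^2$. Along a subsequence these data converge weakly-$*$. For each $t>s$, $w_j[t]$ then converges uniformly to $w[t]$, where $w$ is the solution with the limit data. The convergence holds in $C^1([0,1])$ on any open time interval where all $w_j$ are free.

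By (F2), a solution of (2) with bounded input that tends to zero in $L^2$ does so uniformly. By (4) and (F2), $w[T]$ also depends continuously on $g$ and on the inputs that generate $c$, when these vary in $L^2$ and remain uniformly bounded.

**Lemma 1 ([14]–[16]):** Let $w$ be a free solution of (3) on $[s,T)$, with $c$ bounded and $w[s]\ne0$.

(a) $z(w[t])$ is finite and nonincreasing on $(s,T)$.

(b) If $w[\tau]$ has a multiple zero, then $z(w[t'])>z(w[t''])$ whenever $s<t'<\tau<t''<T$.

(c) If $w[s]$ is continuous, then $z(w[t])\le S(w[s])$ on $(s,T)$.

Multiplication by $e^{qx^2/2}$ reduces the Robin problem to a Neumann problem with bounded drift, to which these results apply; see also [17, Section 1]. A zero at $x=0$ or $x=1$ is multiple because of the boundary conditions. Thus $w[t]$ is regular except at isolated times. When $T=\infty$, we denote the eventual value of $z(w[t])$ by $z_\infty(w)$.

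**Lemma 2:**

(a) Suppose free solutions $w_j$ converge to $w$ as in (F2), and $z(w_j[t])\ge N$ on an open interval $J$. Then $z(w[t])\ge N$ on $J$.

(b) Let $w$ be free, with bounded $c$, on an interval containing all $[\tau_j-1,\tau_j+1]$, and suppose
$$0<\|w[\tau_j-1]\|\le C\|w[\tau_j]\|.\tag{5}$$
Then, for some $s\in(0,1)$ and along a subsequence, $w[\tau_j+s]/\|w[\tau_j]\|$ converges in $C^1$ to a regular profile.

*Proof:* (a) There is nothing to prove if $w[t]=0$. Otherwise choose $t'>t$ in $J$ with $w[t']$ regular. For large $j$ we have $z(w[t])\ge z(w[t'])=z(w_j[t'])\ge N$.

(b) Apply (F2) to $w[\tau_j+\cdot]/\|w[\tau_j]\|$ on $[-1,1]$. The limit has norm one at time $0$, so it is regular at some time $s\in(0,1)$. ∎

### B. The nodal index

**Definition 1:** A solution $e$ of (2) is *persistent* if it is free on some interval $[t_0,\infty)$ and does not tend to zero. The *nodal index* of the plant is
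$$\nu=1+\sup\{z_\infty(e):e\text{ is persistent}\},$$
with $\nu=0$ if there is no persistent solution.

**Lemma 3:** Let $v$ be a solution of (2) with $v\to0$.

(a) If $e$ is persistent, then $S(e[t]-v[t])\ge z_\infty(e)$ for some arbitrarily large times $t$. If $v$ is eventually free, then $z_\infty(e-v)=z_\infty(e)$.

(b) If $u$ and $v$ are eventually free solutions of (2) and $z(u[t]-v[t])\ge\nu$ for all large $t$, then $u\to0$.

*Proof:* There are times $\tau_j\to\infty$ at which $e$ satisfies (5) and $\inf_j\|e[\tau_j]\|>0$. This is immediate if $\|e[t]\|$ is bounded. Otherwise, take times at which it equals its running maximum. By Lemma 2(b) there are $s$ and a regular profile $\varphi$, both independent of $v$, such that $z(\varphi)=z_\infty(e)$ and
$$\frac{e[\tau_j+s]-v[\tau_j+s]}{\|e[\tau_j]\|}\longrightarrow\varphi\quad\text{in }L^2.\tag{6}$$
The left side therefore has at least $z(\varphi)$ sign changes for large $j$. If $v$ is eventually free, (F1) shows that (6) holds in $C^1$. This proves (a).

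If $u$ in (b) were persistent, then (a) would give $z_\infty(u)=z_\infty(u-v)\ge\nu$, contrary to Definition 1. ∎

The next lemma relates zeros to decay rates. Part (b) is essentially contained in [19]. Both parts are proved in Appendix A.

**Lemma 4:** Let $w$ be a free solution of (3) on $[s,\infty)$.

(a) Suppose $-L'\le c\le0$ and $z(w[t])\ge N$ for all $t>s$. For each $\gamma<\mu_{N+1}$,
$$\|w[t]\|\le M_0e^{-\gamma(t-s)}\|w[s]\|,$$
where $M_0$ depends only on $\varepsilon,q,L',N,\gamma$.

(b) Suppose $c$ is bounded, $\|c[t]\|_\infty\to0$, $w[s]\neq0$ and $z_\infty(w)=k$. Then $\liminf_{t\to\infty}t^{-1}\ln\|w[t]\|\ge-\mu_{k+1}$.

Under Assumption 1 there is always a bounded measurable function $\lambda$, for instance a constant, such that
$$uf(x,t,u)\le\lambda(t)u^2.\tag{7}$$
For such a function we set $\bar\lambda=\limsup_{t\to\infty}t^{-1}\int_0^t\lambda(s)\,ds$.

**Proposition 1:** The nodal index is finite, and (7) implies
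$$\nu\le\#\{n:\mu_n\le\bar\lambda\}.\tag{8}$$
If (D) holds and $f$ does not depend on $t$, then $\nu$ is one plus the largest number of zeros of a nonzero uncontrolled equilibrium, or $0$ if there is none.

*Proof:* Let $N$ be the right side of (8), and choose $\gamma\in(\bar\lambda,\mu_{N+1})$. If $e$ is free and $z_\infty(e)\ge N$, then Lemma 4(a) applies to $\exp(-\int_0^t\lambda)\,e$ and gives $e\to0$. This proves (8).

In the autonomous case, the uncontrolled equation is a gradient system with precompact orbits in $C^1$, so its limit points are equilibria. A persistent solution thus converges in $C^1$, along a sequence of times, to a nonzero equilibrium. That equilibrium is regular by ODE uniqueness, so it has $z_\infty(e)$ zeros. Conversely, each nonzero equilibrium is persistent. ∎

**Remark 1:** Comparison with the Dirichlet condition at $x=1$ gives $\mu_n\ge\varepsilon\pi^2(n-3/2)^2$ for $n\ge2$. Hence $uf\le Du^2$ with $D\ge0$ implies $\nu\le\frac32+\frac1\pi\sqrt{D/\varepsilon}$, for every $q$.

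## III. Event-triggered Boundary Control with Finitely Many Events

An input has *at most $N$ phases* if its time interval can be split into $N$ intervals, on each of which it is a.e. nonnegative or a.e. nonpositive. Its *number of phases* is the least such $N$, possibly infinite. By convention the zero input has no phases. A piecewise constant input with $N$ nonzero pieces has at most $N$ phases.

All the results of this section depend on the following lemma, in which $c$ is an arbitrary bounded function.

**Lemma 5:** Let $w$ solve (3) on $[t_0,T]$ with $w[t_0]=0$. Suppose $g\in L^\infty(t_0,T)$ is nonzero and has at most $N$ phases. Then
$$\mathcal M_N(w[T])\ne0\qquad\text{and}\qquad S(w[T])\le N-1.$$

*Proof:* We first show that $\mathcal M_N(\rho w[T])\neq0$ for every continuous $\rho>0$ on $[0,1]$. Choose $\tau_1<\dots<\tau_k$ in $(t_0,T)$, with $k\le N-1$, so that $g$ has alternating weak signs on the resulting $k+1$ intervals.

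For a polynomial $P$ of degree at most $k$, let $\psi_P$ solve
$$-\psi_t=\varepsilon\psi_{xx}+c\psi,\qquad\psi_x(0,t)=0,\qquad\psi_x(1,t)+q\psi(1,t)=0,\qquad\psi[T]=\rho P,$$
and put $y_P(t)=\psi_P(1,t)$. Integration by parts gives
$$\int_0^1\rho(x)P(x)w(x,T)\,dx=\varepsilon\int_{t_0}^Tg(t)y_P(t)\,dt.\tag{9}$$

Let $P\ne0$. Lemma 1(c), applied in reversed time, gives $z(\psi_P[t])\le k$. Each zero of $y_P$ is a time at which $\psi_P$ has a multiple zero at $x=1$, and the zero number drops across that time. Hence $y_P$ has at most $k$ zeros in $(t_0,T)$.

It follows that
$$\Delta(s_0,\dots,s_k)=\det\big(y_{x^i}(s_j)\big)_{i,j=0}^k$$
is nonzero whenever the $s_j\in(t_0,T)$ are distinct. By continuity, $\Delta$ has one sign on the connected set $s_0<\dots<s_k$. The function $t\mapsto\Delta(\tau_1,\dots,\tau_k,t)$ therefore vanishes only at the $\tau_i$ and changes sign at each of them. Expansion along the last column shows that it equals $y_P$ for some $P$ of degree at most $k$. For this $P$, the product $gy_P$ has one sign and is not a.e. zero. By (9), $\mathcal M_N(\rho w[T])\ne0$. The first claim is the case $\rho=1$.

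The set of all vectors $\mathcal M_N(\rho w[T])$ is convex and omits the origin. By separation, there is a polynomial $P\ne0$ of degree less than $N$ with $\int_0^1\rho Pw[T]\,dx\ge0$ for all $\rho>0$. Thus $Pw[T]\ge0$, and $w[T]$ has at most $N-1$ sign changes. ∎

### A. Prescribed update times

Given $t_0<t_1<\dots<t_N$ and $a\in\mathbb R^N$, define the *held input*
$$H_a(t)=a_j\ \text{ for }t\in[t_{j-1},t_j),\qquad H_a(t)=0\ \text{ for }t\ge t_N.$$

**Proposition 2:** Assume (L). For every $u[t_0]$ there is $a\in\mathbb R^N$ such that the solution of (2) with input $H_a$ satisfies
$$|a|\le C\|u[t_0]\|,\qquad z(u[t])\ge N\quad\text{for all }t>t_N.\tag{10}$$
Suppose also that (7) holds with
$$\int_s^t\lambda(\tau)\,d\tau\le K+\lambda^*(t-s)\qquad(0\le s\le t),\tag{11}$$
and let $0<\gamma<\mu_{N+1}-\lambda^*$. Then
$$\|u[t]\|\le Me^{-\gamma(t-t_0)}\|u[t_0]\|\qquad(t\ge t_0).\tag{12}$$
For given spacings $t_j-t_{j-1}$, the constants $C$ and $M\ge1$ are independent of $t_0$ and $u[t_0]$.

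*Proof:* For $N=0$, (10) is trivial and only Step 3 is needed.

*Step 1: a bound for linear equations.* We claim that there is $C$ with the following property. If $w$ solves (3) with $|c|\le L$ and $g=H_a$, and $z(w[t])\ge N$ on $J=(t_N,t_N+1)$, then $|a|\le C\|w[t_0]\|$.

Otherwise there are such solutions with $|a_j|=1$ and $\|w_j[t_0]\|\to0$, where $a_j$ now denotes a sequence of vectors. By (F2) and Lemma 2(a), a limit $w$ has zero initial profile, an input $H_a$ with $|a|=1$, and $z(w[t])\ge N$ on $J$. By Lemma 5, $w[t]\ne0$ and $S(w[t])\le N-1$ on $J$. This is impossible at a time when $w[t]$ is regular. The class $|c|\le L$ is invariant under time shifts, so $C$ does not depend on $t_0$.

*Step 2: a fixed point.* Fix $T\ge t_N+1$. For $b\in\mathbb R^N$, let $u_b$ solve (2) with input $H_b$, and let $c_b$ be given by (4) with $u=u_b$ and $v=0$. Solve (3) with coefficient $c_b$, initial profile $u[t_0]$ and input $H_a$. Then
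$$\mathcal M_N(w[T])=y(b)+A(b)a,$$
where the vector $y(b)$ and the matrix $A(b)$ are continuous in $b$. Lemma 5 shows that $A(b)$ is invertible.

Put $a(b)=-A(b)^{-1}y(b)$. By (1), Lemma 1 and Step 1, we have $|a(b)|\le C\|u[t_0]\|$ for every $b$. Brouwer's theorem gives a fixed point $b_T$. At this point $w=u_{b_T}$, so $z(u_{b_T}[t])\ge N$ on $(t_N,T)$. Let $T\to\infty$ along a sequence for which $b_T$ converges. Lemma 2(a) yields (10).

*Step 3: decay.* On $[t_0,t_N]$, estimate (12) follows from (10) and (F1). For $t\ge t_N$, apply Lemma 4(a) to $\exp(-\int_{t_N}^t\lambda)\,u$ with the rate $\gamma+\lambda^*<\mu_{N+1}$, and use (11). ∎

**Theorem 1:** Assume (L).

(a) For any times $0\le t_0<t_1<\dots<t_\nu$ and any $u[t_0]\in L^2(0,1)$, there is $a\in\mathbb R^\nu$ with $|a|\le C\|u[t_0]\|$ such that $H_a$ is stabilizing. The constant $C$ depends only on $\varepsilon,q,L$ and the spacings $t_j-t_{j-1}$.

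(b) There is a state $(t_0,u[t_0])$ for which every stabilizing input has at least $\nu$ phases.

Thus $\nu$ is exactly the worst-case number of nonzero held values needed for stabilization, whether the update times are prescribed or chosen by the controller.

*Proof:* Part (a) follows from Proposition 2 with $N=\nu$ and Lemma 3(b) with $v=0$.

For (b), we may assume $\nu\ge1$. Take a persistent solution $e$, free on $[t_0,\infty)$, with $z_\infty(e)=\nu-1$, and put $u[t_0]=e[t_0]$. Let $U$ be a stabilizing input with $N<\infty$ phases. Since $e$ is persistent, $U\ne0$. Lemma 5 gives $S(u[T]-e[T])\le N-1$ for all large $T$. Lemma 3(a) gives $S(u[T]-e[T])\ge\nu-1$ for some arbitrarily large $T$. Hence $N\ge\nu$. ∎

**Remark 2:** The proof of (b) does not use (L). It applies to any state on the free part of a persistent solution with $z_\infty=\nu-1$.

### B. Saturated inputs

Fix $U_-<0<U_+$. An input is *admissible* if it takes values in $[U_-,U_+]$. A state is *stabilizable* if some admissible input stabilizes it.

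**Definition 2:** Given $t_0$ and $\xi\in\mathbb R^N$, put $t_j=t_0+|\xi_1|+\dots+|\xi_j|$. Let $\sigma_\xi=\operatorname{sgn}\xi_j$ on $[t_{j-1},t_j)$, and $\sigma_\xi=0$ on $[t_N,\infty)$. The *relay input* $R_\xi$ equals $U_+$, $U_-$ or $0$ where $\sigma_\xi$ equals $1$, $-1$ or $0$, respectively.

These are all the inputs made of at most $N$ bang-bang arcs followed by zero. The maps $\xi\mapsto\sigma_\xi$ and $\xi\mapsto R_\xi$ are continuous into $L^2$, and $\sigma_{-\xi}=-\sigma_\xi$. We write $|\xi|_1=\sum_j|\xi_j|$ and $B_r=\{\xi\in\mathbb R^N:|\xi|_1\le r\}$. The solution of (2) with input $R_\xi$ is denoted by $u_\xi$.

**Lemma 6:** Let $N\ge1$, $r>0$ and $T>t_0+r$. Let $V$ be an admissible input that vanishes after $t_0+r$, with $V\ne R_\xi$ for all $\xi\in\partial B_r$. Let $v$ solve (2) with input $V$ and the same initial state as $u_\xi$. Then
$$F_T(\xi)=\mathcal M_N\big(u_\xi[T]-v[T]\big)$$
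has no zero on $\partial B_r$ and has a zero in $B_r$. Moreover, $F_T/|F_T|$ maps $\partial B_r$ onto the unit sphere.

*Proof:* Let $c_\xi$ be the coefficient (4) for the pair $u_\xi,v$. For $\theta\in[0,1]$ and $\xi\in\partial B_r$, solve (3) with zero initial profile and
$$c=(1-\theta)c_\xi,\qquad g=(1-\theta)(R_\xi-V)+\theta\sigma_\xi.$$
Set $G(\theta,\xi)=\mathcal M_N(w[T])$. The map $G$ is continuous, $G(0,\cdot)=F_T$, and $G(1,\cdot)$ is odd.

On $[t_0,t_0+r)$ we have $\sigma_\xi=\pm1$. Since $V$ is admissible, $\sigma_\xi(R_\xi-V)\ge0$ there. After $t_0+r$, the input $g$ vanishes. Thus $g$ has at most $N$ phases. It is nonzero for $\theta>0$ because $\sigma_\xi g\ge\theta$ on $[t_0,t_0+r)$, and for $\theta=0$ by hypothesis. By Lemma 5, $G$ never vanishes.

So $F_T/|F_T|$ is homotopic on $\partial B_r$ to an odd map into the unit sphere of $\mathbb R^N$. By Borsuk's theorem it is not homotopic to a constant. It is therefore onto, and it does not extend continuously to $B_r$. Hence $F_T$ vanishes somewhere in $B_r$. ∎

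**Lemma 7:** There is $\eta>0$ such that every state $(s,u[s])$ with $\|u[s]\|_\infty\le\eta$ is stabilized by an admissible input that vanishes after a finite time.

*Proof:* Let $\tilde f=\chi(u)f$, where $\chi$ is smooth, compactly supported and equal to $1$ on $[-1,1]$. Then $\tilde f$ satisfies (L) with some constant $\tilde L$. Choose $N$ with $\mu_{N+1}>\tilde L+1$. Apply Proposition 2 to $\tilde f$ with $t_j=s+j$, $\lambda\equiv\lambda^*=\tilde L$ and $\gamma=1$. The resulting solution $\tilde u$ tends to zero. By (10), (12) and (F1),
$$|a|+\sup_{t\ge s}\|\tilde u[t]\|_\infty\le C'\|u[s]\|_\infty,$$
with $C'$ independent of $s$. If $C'\eta\le\min\{1,U_+,-U_-\}$, then $H_a$ is admissible and $\tilde u$ solves the original system. ∎

**Theorem 2:** Under Assumption 1, every stabilizable state $(t_0,u[t_0])$ is stabilized by a relay input $R_\xi$ with $\xi\in\mathbb R^\nu$. If some admissible stabilizing input vanishes after $t_0+r$, then $\xi$ can be chosen with $|\xi|_1\le r$.

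*Proof:* If $\nu=0$, the zero input stabilizes every state. Let $\nu\ge1$, and let $V$ be an admissible stabilizing input with solution $v$. Since $v[t]$ tends to zero uniformly, Lemma 7 lets us replace $V$, from some late time on, by an admissible stabilizing input that eventually vanishes. It therefore suffices to prove the second assertion.

Suppose $V$ vanishes after $t_0+r$. If $r=0$, or if $V=R_\xi$ for some $\xi\in\partial B_r$, we are done. Otherwise Lemma 6 with $N=\nu$ provides a zero $\xi_T\in B_r$ of $F_T$ for each $T>t_0+r$. By (1) and Lemma 1,
$$z\big(u_{\xi_T}[t]-v[t]\big)\ge\nu\qquad(t_0+r<t<T).$$
Let $T\to\infty$ along a sequence for which $\xi_T\to\xi\in B_r$. Lemma 2(a) gives $z(u_\xi[t]-v[t])\ge\nu$ for all $t>t_0+r$. Lemma 3(b) now gives $u_\xi\to0$. ∎

The number of arcs depends neither on the initial state nor on the saturation levels.

### C. Uniqueness and the event-trigger

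For a general nonlinear plant under saturation, Theorem 2 is only an upper bound, since the states in Remark 2 might not be stabilizable. We now identify two classes for which the bound is attained and the relay input is unique.

**Assumption 2:** One of the following holds.

- **(A)** $f=\lambda(x,t)u$, with $\lambda$ bounded and measurable.
- **(B)** Inequality (7) holds, $f_u(x,t,u)\to\lambda(t)$ as $u\to0$ uniformly in $(x,t)$, and $\bar\lambda$ is not one of the $\mu_n$.

**Proposition 3:** Let Assumption 2 hold.

(a) If $u,v$ are eventually free solutions of (2) that tend to zero, then $z(u[t]-v[t])\ge\nu$ for all large $t$.

(b) In case (A), $\nu$ is the codimension of the space of initial profiles whose free solution tends to zero. In case (B), $\nu=\#\{n:\mu_n<\bar\lambda\}$.

(c) There are stabilizable states, arbitrarily small in the sup norm, for which every stabilizing input has at least $\nu$ phases.

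*Proof:* *Case (A).* All claims are trivial if $\nu=0$. Otherwise fix a persistent $e$ with $z_\infty(e)=\nu-1$.

Let $w=u-v$ be nonzero for large times, and put $k=z_\infty(w)$. For every real $\alpha$, Lemma 3(a) gives $z_\infty(e-\alpha w)=\nu-1$. Fix a late time $t'$ at which $w[t']$ is regular with $k$ zeros. For large $|\alpha|$, the profile $e[t']-\alpha w[t']$ is also regular with $k$ zeros. Hence $k\ge\nu-1$.

Suppose $k=\nu-1$. Then the zero number of $e-\alpha w$ never drops after $t'$. Its value at $x=0$ therefore keeps the sign of $-\alpha w(0,t')$. But (6) holds in $C^1$ with $v=\alpha w$, so this value has the sign of $\varphi(0)$ at arbitrarily large times. Since $\varphi$ does not depend on $\alpha$, one of the two signs of $\alpha$ gives a contradiction. This proves (a).

By (a) and Lemma 1(c), no nonzero polynomial of degree less than $\nu$ generates a decaying free solution. So the codimension is at least $\nu$. Conversely, for each $T$, any subspace of dimension $\nu+1$ contains a unit vector whose free solution satisfies $\mathcal M_\nu(w[T])=0$. Take a limit of these vectors as $T\to\infty$. By (1) and Lemmas 1, 2(a) and 3(b), it generates a decaying solution. This proves (b).

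For (c), apply Lemma 7 and Remark 2 to small multiples of $e[t']$.

*Case (B).* Put $N=\#\{n:\mu_n<\bar\lambda\}$. By (8), $\nu\le N$, so we may assume $N\ge1$.

Let $u,v$ be as in (a), with $w=u-v$ nonzero for large times and $z_\infty(w)=k$. Both solutions tend to zero uniformly. The coefficient in the equation for $\exp(-\int_0^t\lambda)\,w$ therefore tends to zero uniformly. Lemma 4(b) gives
$$0\ge\limsup_{t\to\infty}t^{-1}\ln\|w[t]\|\ge\bar\lambda-\mu_{k+1}.$$
Thus $k\ge N$, which proves (a) with $N$ in place of $\nu$.

Next apply Lemma 6 with $t_0=0$, $u[0]=0$, $V=0$ and $0<r<1$. Since $F_T/|F_T|$ is onto, there is $\xi_T\in\partial B_r$ for which the first $N-1$ moments of $u_{\xi_T}[T]$ vanish. Letting $T\to\infty$ as before, we obtain $\xi\in\partial B_r$ with $z(u_\xi[t])\ge N-1$ for all $t>r$. By Lemma 5, $u_\xi[t]$ is nonzero and has at most $N-1$ sign changes. So $z_\infty(u_\xi)=N-1$.

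By the preceding paragraphs with $v=0$, this solution cannot tend to zero. It is therefore persistent, and $\nu=N$. Finally, $\|u_\xi[1]\|_\infty\to0$ as $r\to0$ by (F2). Lemma 7 and Remark 2 give (c). ∎

**Theorem 3:** Under Assumptions 1 and 2, each stabilizable state $(t_0,u[t_0])$ has exactly one stabilizing input of the form $R_\xi$ with $\xi\in\mathbb R^\nu$. Every other admissible stabilizing input is nonzero on a set of positive measure after $t_0+|\xi|_1$. The bound of $\nu$ arcs cannot be lowered.

*Proof:* Existence follows from Theorem 2 and sharpness from Proposition 3(c).

Let $R_\xi$ be stabilizing, with $\xi\in\mathbb R^\nu$. Suppose $V\ne R_\xi$ is an admissible stabilizing input that vanishes after $t_0+|\xi|_1$. As in Lemma 6, $R_\xi-V$ has at most $\nu$ phases. By Lemma 5, $u_\xi[t]-v[t]$ is nonzero with at most $\nu-1$ sign changes for all large $t$. At a time when this profile is regular, Proposition 3(a) is contradicted. This proves the second assertion. Given two stabilizing relay inputs, apply it to the longer one to obtain uniqueness. ∎

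For a stabilizable state $(t,\varphi)$, let $\kappa(t,\varphi)\in\{U_-,0,U_+\}$ be the initial value of its unique stabilizing relay input.

**Corollary 1:** Under Assumptions 1 and 2, consider the event-triggered controller
$$
\begin{aligned}
U(t)&=\kappa(t_j,u[t_j]),\qquad t\in[t_j,t_{j+1}),\\
t_{j+1}&=\inf\{t>t_j:\kappa(t,u[t])\ne\kappa(t_j,u[t_j])\}.
\end{aligned}\tag{13}
$$
From every stabilizable state, it generates at most $\nu$ events after $t_0$ and achieves $u\to0$. No controller with values in $[U_-,U_+]$ has a larger region of attraction.

*Proof:* For $t\ge t_0$, the restriction of $R_\xi$ to $[t,\infty)$ is a relay input with at most $\nu$ arcs, and it stabilizes $(t,u_\xi[t])$. By uniqueness, $R_\xi(t)=\kappa(t,u_\xi[t])$. By induction on $j$, (13) reproduces $R_\xi$, and its events are the jumps of $R_\xi$. The last claim is the definition of a stabilizable state. ∎

### D. Model error

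The finite counts above presuppose an exact model. A small model error can be handled by repeating the design at rare events.

Assume (L), (7) and (11), and let the input be unconstrained. Choose any $h>0$, an integer $N\ge1$ with $\mu_{N+1}>\lambda^*$, and $0<\gamma<\mu_{N+1}-\lambda^*$. Let $M$ be the constant in (12) for spacing $h$.

Put $s_0=t_0$. At time $s_k$, the controller takes the held input of Proposition 2 for the state $(s_k,u[s_k])$ and the update times $s_k+jh$, $0\le j\le N$. It applies this input until
$$s_{k+1}=\inf\big\{t>s_k:\|u[t]\|>2Me^{-\gamma(t-s_k)}\|u[s_k]\|\big\}.\tag{14}$$
Triggers that monitor a decay estimate in this way are used in [3], [22].

**Theorem 4:** In this setting, let the true reaction term be $f+d$. Here $d(x,t,u)$ is unknown, measurable, Lipschitz in $u$, and satisfies $|d|\le\delta|u|$ with $0\le\delta<1$. Put
$$\omega=L+|\mu_1|+1,\qquad T_\delta=\frac{\ln(1/\delta)}{\omega+\gamma},$$
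with $T_0=\infty$. If $T_\delta\ge(N+1)h$, then $s_{k+1}-s_k\ge T_\delta$. Each cycle contains at most $N+1$ updates, all updates are at least $h$ apart, and
$$\|u[t]\|\le2M\exp\Big(-\Big(\gamma-\frac{\ln(2M)}{T_\delta}\Big)(t-t_0)\Big)\|u[t_0]\|.$$
In particular, the closed loop is globally exponentially stable for small $\delta$.

*Proof:* Let $\hat u$ be the nominal solution from $(s_k,u[s_k])$, which satisfies (12). While both systems receive the same input, $y=u-\hat u$ satisfies homogeneous boundary conditions. The energy estimate gives
$$\frac{d}{dt}\|y[t]\|\le(L-\mu_1+\delta)\|y[t]\|+\delta\|\hat u[t]\|\le\omega\|y[t]\|+\delta M\|u[s_k]\|.$$
Since $y[s_k]=0$ and $\omega\ge1$, for $t-s_k\le T_\delta$ we obtain
$$\|y[t]\|\le\delta Me^{\omega(t-s_k)}\|u[s_k]\|\le Me^{-\gamma(t-s_k)}\|u[s_k]\|.$$
So (14) cannot fire before $s_k+T_\delta$, and the claims about the updates follow.

On $[s_k,s_{k+1})$, rule (14) and induction give $\|u[t]\|\le(2M)^{k+1}e^{-\gamma(t-t_0)}\|u[t_0]\|$. It remains to use $k\le(t-t_0)/T_\delta$. ∎

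## IV. Examples

Take $\varepsilon=1$ and $q=3$, as in the simulation of [1]. Then $\mu_1>0$ and $\mu_2>\pi^2$. For every measurable $\lambda(x,t)$ with $|\lambda|\le3$, inequality (8) gives $\nu\le1$. By Theorem 1, a single value, held for any prescribed time and followed by zero, stabilizes any given initial state. For the reactivity $\lambda(t)=3/(1+t)$ used in [1], we have $\bar\lambda=0$ and hence $\nu=0$.

Next take $\varepsilon=1$, $q=0$ and
$$f(x,t,u)=(50+100\sin t)\,u-b(x,t)u^3,$$
where $b$ is measurable and $1\le b\le2$. Here $\mu_n=(n-1)^2\pi^2$ and $\mu_3<\bar\lambda=50<\mu_4$. Conditions (D) and (B) hold, so $\nu=3$. Whatever the saturation levels, controller (13) stabilizes every stabilizable state with at most three arcs, and some states need all three. The count is set by the mean reactivity, even though the frozen linearization has four unstable modes when $\lambda(t)=150$.

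## V. Conclusion

For known scalar one-dimensional plants satisfying Assumption 1, asymptotic boundary stabilization never requires more than $\nu$ nonzero held values and one final reset to zero. For globally Lipschitz plants without saturation, this count is exact in the worst case and is attained with any update schedule. Under saturation, $\nu$ bang-bang arcs cover the whole stabilizable set. With Assumption 2 the count is again exact, and the arcs are unique and generated by a three-valued event-triggered feedback. The inputs arise as limits of solutions of $\nu$ equations in $\nu$ unknowns. Their efficient computation is not addressed here.

## Appendix A: Proof of Lemma 4

*Part (a).* Suppose no such constant exists. Then there are solutions $w_j$ satisfying the hypotheses, and times $s_j<t_j$, with
$$e^{\gamma t_j}\|w_j[t_j]\|>j\,e^{\gamma s_j}\|w_j[s_j]\|.$$
We may assume that $t_j$ maximizes $e^{\gamma t}\|w_j[t]\|$ on $[s_j,t_j]$. Since $c\le0$, the energy estimate gives $\|w_j[t]\|\le e^{-\mu_1(t-s_j)}\|w_j[s_j]\|$. Hence $t_j-s_j\to\infty$.

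Shift $t_j$ to $0$ and normalize. By (F2), a diagonal argument and Lemma 2(a), we obtain a free solution $w$ on $\mathbb R$, with $-L'\le c\le0$, such that
$$\|w[0]\|=1,\qquad z(w[t])\ge N,\qquad\|w[t]\|\le e^{-\gamma t}\quad(t\le0).\tag{15}$$

The last bound implies that (5) holds with $C=e^{\gamma+1}$ along some sequence $\tau_j\to-\infty$. By Lemma 2(b) and monotonicity, $z(w[t])$ stays bounded as $t\to-\infty$. So there are $t_*<0$ and $n\ge N$ such that $w[t]$ is regular with exactly $n$ zeros for all $t\le t_*$.

If $n=0$, then $\gamma<\mu_1$. The energy estimate gives $\|w[t]\|\ge e^{-\mu_1t}$ for $t<0$, which contradicts (15). Let $n\ge1$. The zeros divide $[0,1]$ into intervals $I_0(t),\dots,I_n(t)$, whose lengths $\ell_i(t)$ are continuous. Put
$$m_i(t)=\int_{I_i(t)}w^2(x,t)\,dx>0.$$
Locally in time, $m_i$ is the integral of $(w^+)^2$ or $(w^-)^2$ over a fixed interval, so it is absolutely continuous. Integration by parts and $c\le0$ give
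$$\dot m_i\le-2E_i(\ell_i)\,m_i.\tag{16}$$
Here $E_i(\ell)$ is the lowest eigenvalue of $-\varepsilon\partial_x^2$ on an interval of length $\ell$, with the boundary conditions that $w$ satisfies on $I_i$.

Explicitly, $E_0(\ell)=\varepsilon\pi^2/(4\ell^2)$, and $E_i(\ell)=\varepsilon\pi^2/\ell^2$ for $0<i<n$. On the last interval, write $E_n=\varepsilon\beta$. The logarithmic derivative $y$ of the eigenfunction solves $y'=-\beta-y^2$ and runs from $+\infty$ to $-q$. Therefore
$$\ell=\int_{-q}^\infty\frac{dy}{\beta+y^2},\qquad\beta>-\min\{q,0\}^2.$$
This is a convex function of $\beta$ with negative derivative and range $(0,\infty)$, so its inverse is also convex with negative derivative. Thus every $E_i$ is convex, with $E_i'<0$.

Let $\ell_i^*$ be the lengths of the nodal intervals of the $(n+1)$th eigenfunction, so that $E_i(\ell_i^*)=\mu_{n+1}$. Choose weights $\theta_i>0$ with sum one such that $\theta_iE_i'(\ell_i^*)$ is independent of $i$. Since $\sum_i\ell_i=\sum_i\ell_i^*=1$, convexity gives
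$$\sum_i\theta_iE_i(\ell_i)\ge\mu_{n+1}+\sum_i\theta_iE_i'(\ell_i^*)(\ell_i-\ell_i^*)=\mu_{n+1}.$$
By (16), the weighted geometric mean $W=\prod_im_i^{\theta_i}$ satisfies $\dot W\le-2\mu_{n+1}W$. Hence, for $t\le t_*$,
$$\|w[t]\|^2\ge W(t)\ge W(t_*)\,e^{2\mu_{n+1}(t_*-t)}.$$
Because $\mu_{n+1}\ge\mu_{N+1}>\gamma$, this contradicts (15) as $t\to-\infty$.

*Part (b).* Let $\Pi_n$ be the orthogonal projection onto the first $n$ eigenfunctions. Put $a=\|\Pi_nw[t]\|$, $b=\|w[t]-\Pi_nw[t]\|$ and $\eta(t)=\|c[t]\|_\infty$. Then
$$\tfrac12\tfrac{d}{dt}a^2\ge-\mu_na^2-\eta(a+b)a,\qquad\tfrac12\tfrac{d}{dt}b^2\le-\mu_{n+1}b^2+\eta(a+b)b.$$
Let $0<\theta\le1$. Where $a=\theta b$, these inequalities give
$$\tfrac12\tfrac{d}{dt}(a^2-\theta^2b^2)\ge(\mu_{n+1}-\mu_n-4\eta/\theta)\,a^2.$$
The gaps $\mu_{n+1}-\mu_n$ have a positive lower bound, and $\eta\to0$. So there is a time $t_\theta$, independent of $n$, after which the solution cannot leave the cone $a\ge\theta b$. Inside this cone, $\dot a\ge-(\mu_n+2\eta/\theta)a$. Consequently,
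$$a\ge\theta b\ \text{ at some time }t\ge t_\theta\quad\Longrightarrow\quad\liminf_{t\to\infty}t^{-1}\ln\|w[t]\|\ge-\mu_n.\tag{17}$$

Take $\theta=1$. Since $w[t_\theta]\ne0$, the premise of (17) holds for some $n$. Thus $w$ decays at most exponentially, and (5) holds along a sequence $\tau_j\to\infty$. Lemma 2(b) gives a regular limit profile $\varphi$ with exactly $k$ zeros.

We claim that $\Pi_{k+1}\varphi\ne0$. Otherwise the free solution with $c=0$ and initial profile $\varphi$ would converge in $C^1$, after normalization, to an eigenfunction with at least $k+1$ zeros. This would contradict Lemma 1(c).

Hence, for $n=k+1$ and some $\theta>0$, the solution lies in the cone $a\ge\theta b$ at arbitrarily large times. The result follows from (17). ∎

## References

[1] B. Rathnayake and M. Diagne, "Event-triggered boundary control of a class of reaction-diffusion PDEs with time-dependent reactivity," arXiv:2304.13322, 2023.

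[2] N. Espitia, I. Karafyllis, and M. Krstic, "Event-triggered boundary control of constant-parameter reaction-diffusion PDEs: a small-gain approach," arXiv:1909.10472, 2019.

[3] B. Rathnayake, M. Diagne, J. Cortés, and M. Krstic, "Performance-barrier event-triggered control of a class of reaction-diffusion PDEs," arXiv:2407.08178, 2024.

[4] N. Baloul, L. Baudouin, S. Ervedoza, T. Liard, and P. Lissy, "Observer-based event-triggered control of infinite-dimensional linear systems," arXiv:2610.37069, 2026.

[5] I. Karafyllis, N. Espitia, and M. Krstic, "Event-triggered gain scheduling of reaction-diffusion PDEs," arXiv:2005.13945, 2020.

[6] I. Karafyllis and M. Krstic, "Sampled-data boundary feedback control of 1-D parabolic PDEs," *Automatica*, vol. 87, 2018.

[7] A. Selivanov and E. Fridman, "Output-feedback control of the semilinear heat equation via the $L^2$ residue separation and harmonic inequality," arXiv:2501.16041, 2025.

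[8] H. Liu, "Boundary sampled-data feedback stabilization for parabolic equations," arXiv:1908.03100, 2019.

[9] A. Mironchenko, C. Prieur, and F. Wirth, "Local stabilization of an unstable parabolic equation via saturated controls," *IEEE Trans. Automat. Control*, vol. 66, 2021.

[10] A. A. Feldbaum, "Optimal processes in automatic control systems," *Avtomatika i Telemekhanika*, vol. 14, 1953.

[11] K. D. Phung, L. Wang, and C. Zhang, "Bang-bang property for time optimal control of semilinear heat equation," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 31, pp. 477–499, 2014.

[12] F. Tröltzsch and D. Wachsmuth, "On the switching behavior of sparse optimal controls for the one-dimensional heat equation," arXiv:1705.03191, 2017.

[13] C. Christof, "A bang-bang solution with infinitely many switching points for a parabolic boundary control problem with terminal observation," arXiv:2506.12768, 2025.

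[14] H. Matano, "Nonincrease of the lap-number of a solution for a one-dimensional semilinear parabolic equation," *J. Fac. Sci. Univ. Tokyo Sect. IA Math.*, vol. 29, pp. 401–441, 1982.

[15] S. B. Angenent, "The zero set of a solution of a parabolic equation," *J. Reine Angew. Math.*, vol. 390, pp. 79–96, 1988.

[16] X.-Y. Chen, "A strong unique continuation theorem for parabolic equations," *Math. Ann.*, vol. 311, pp. 603–630, 1998.

[17] B. Lou, "The zero number diminishing property under general boundary conditions," arXiv:1809.00309, 2018.

[18] S.-N. Chow, K. Lu, and J. Mallet-Paret, "Floquet bundles for scalar parabolic equations," *Arch. Rational Mech. Anal.*, vol. 129, 1995.

[19] D. Henry, "Some infinite-dimensional Morse–Smale systems defined by parabolic partial differential equations," *J. Differential Equations*, vol. 59, pp. 165–205, 1985.

[20] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, 1966.

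[21] C. R. Hobby and J. R. Rice, "A moment problem in $L_1$ approximation," *Proc. Amer. Math. Soc.*, vol. 16, 1965.

[22] I. Karafyllis, M. Krstic, and K. Chrysafi, "Adaptive boundary control of constant-parameter reaction-diffusion PDEs using regulation-triggered finite-time identification," arXiv:1805.08404, 2018.
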